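# Girth requirements for learning latent graphical models: Screening by weak edges and a matching guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the girth of a graphical model must be for its latent structure to be recoverable under correlation decay. Let $\delta$ be the depth of the hidden nodes, and let $\eta$ be the ratio of the upper and lower bounds on the information distance of an edge. Anandkumar and Valluvan showed that girth of order $\delta\eta^2$ suffices. We show that, at sufficiently high temperature, the threshold has order $\delta\eta$. Above it, a polynomial time method recovers Ising and Gaussian models from $O(r_{\min}^{-4\delta-2}\log p)$ samples, where $p$ is the number of observed variables and $r_{\min}$ bounds the edge correlations from below. Below it, attractive Gaussian models are not identifiable, and Ising models of girth $g$ require $\exp(p^{1/(4g)})$ samples. Both failures occur with maximum degree four, depth at most eight and arbitrarily large girth. The Ising bound comes from nesting a gadget that squares the influence of the observations on a hidden spin without increasing the depth.

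## 1. Introduction

A latent tree can be learned from logarithmically many samples if its edges are nondegenerate and its hidden nodes have degree at least three and lie close to observed nodes [9, 12, 17]. A fully observed Ising model of bounded degree can also be learned from logarithmically many samples, whatever its cycles [5, 7]. In both settings, weak edges affect only the constant in front of the logarithm.

Anandkumar and Valluvan [1] treated models with both cycles and hidden nodes. Under correlation decay, they recover an Ising model from $O(\theta_{\min}^{-\delta\eta(\eta+1)-2}\log p)$ samples, where $\theta_{\min}$ is the smallest edge potential. Their condition on the girth $g$ is
$$
g/4-\delta\eta(\eta+1)\to\infty . \tag{1}
$$
Some relation between girth and depth is to be expected, since a hidden node of degree three can imitate a triangle. The presence of $\eta$ is harder to explain. It means that the set of admissible graphs shrinks when some edges are made weaker.

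Is this an artifact of the method? If the girth is far larger than the depth and correlations decay quickly, can more samples always make up for weak edges? If not, how fast must the girth grow with $\eta$? We answer these questions for Ising and Gaussian models.

### 1.1. Our approach and contributions

Our main result is that the dependence on $\eta$ cannot be removed. Suppose that $g\le c\,\delta\eta$ for a small absolute constant $c$.

* There are two attractive Gaussian models with different graphs and exactly the same observed distribution (Theorem 2).
* There are two Ising models with different graphs that cannot be distinguished from $\exp(p^{1/(4g)})$ samples (Theorem 3). The bounds on their degrees, depth and edge strengths do not depend on $p$.

For bounded degree and depth, the lower bound in [1] has order $\log p$.

We also show that $g\ge(6\delta+3)\eta+O(1)$ suffices for recovery from $O(\log p)$ samples (Theorem 1). This replaces the quadratic dependence in (1) by a linear one, and it removes $\eta$ from the exponent of the sample bound. The critical girth is therefore $\Theta(\delta\eta)$.

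The lower bounds start from the fact that a few weak edges transmit as much correlation as a long path of strong edges. We use this to build a *screen*: a finite graph of large girth in which one node is exactly uncorrelated with a set of *ports*, although every node is close to a port. For Gaussian variables, such cancellation gives independence. For Ising variables, it removes only the first-order effect of fields at the ports. We therefore place screens behind the ports of other screens. Each level multiplies the size by a constant and squares the remaining influence. Spin-flip symmetry allows one port of every screen to be observed at no cost, which keeps the depth bounded.

### 1.2. Related work

The closest work is [1], whose setting we adopt. Bresler, Mossel and Sly [7] recover hidden nodes in triangle-free graphs when the hidden nodes are at mutual distance at least three. Bresler, Koehler, Moitra and Mossel [6] learn the observed marginal of a ferromagnet whose induced Markov blankets are bounded. Moitra, Mossel and Sandon [16] learn to sample high-temperature models with arbitrary hidden nodes, with stronger guarantees at large girth. The last two works do not aim to recover the latent graph. The hardness results in [4, 6, 16] are computational, while ours are information-theoretic. We know of no earlier superlogarithmic lower bound with correlation decay, fixed depth and arbitrarily large girth.

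Several of our ingredients have precedents. Parallel paths that imitate an edge give lower bounds for fully observed models [2, 18]. Cancellation between paths is the usual source of unfaithfulness in causal inference [20]. Our Gaussian example exploits a solution that vanishes at all the measured nodes, an obstruction familiar from inverse problems on graphs; see [3] for uniqueness results there. Two trees joined at their leaves appear in [8], and our greedy joining is in the spirit of Erdős and Sachs [11]. Squaring an error by iteration is familiar from reliable computation [21].

Our algorithm follows the distorted-metric approach to phylogenetics [12, 17]. Its last step is a form of the relative neighborhood rule [19].

## 2. System model

### 2.1. Graphical models

Let $G=(W,E)$ be a finite simple graph. The nodes of $V\subset W$ are observed, the others are hidden, and $p=|V|$. An *Ising model* on $G$ has distribution
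$$
P(x)\propto\exp\Big(\sum_{ij\in E}\theta_{ij}x_ix_j+\sum_{i\in W}\phi_ix_i\Big),\qquad x\in\{-1,1\}^W,
$$
and the *weight* of an edge is $t_{ij}=\tanh\theta_{ij}$. Thus an edge contributes a factor proportional to $1+t_{ij}x_ix_j$. A *Gaussian model* on $G$ is a centered normal distribution whose precision matrix $J$ has off-diagonal support $E$. Its weights are $t_{ij}=-J_{ij}/\sqrt{J_{ii}J_{jj}}$.

A model is *attractive* if all its weights are positive. The weight of a path is the product of its edge weights. We write $r_{ij}$ for the correlation coefficient of $X_i$ and $X_j$, and $\operatorname{dist}$ for graph distance.

The learner receives $n$ independent samples of $X_V$. Two graphs are considered the same if an isomorphism between them fixes every observed node.

### 2.2. Girth and depth

The *girth* is the smallest number of edges in a cycle.

**Definition 1 (Depth).** The depth is at most $\delta$ if, for every hidden node $h$ and every edge at $h$, some nonbacktracking walk leaves $h$ along that edge and reaches an observed node in at most $\delta$ steps.

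Up to a constant factor, this is the largest distance $\delta_0$ from a hidden node to $V$. Indeed, if hidden nodes have degree at least three, the depth lies between $\delta_0$ and $2\delta_0+1$. For the upper bound, take $\delta_0+1$ nonbacktracking steps, stopping if $V$ is reached. Then append a shortest path to $V$ and cancel any backtracking.

### 2.3. Conditions on the model

Fix $0<\alpha<1$ and $\eta\ge1$.

* **(C1)** *Hidden degrees:* Every hidden node has degree at least three.
* **(C2)** *Correlation decay:* $\sum_j|t_{ij}|\le\alpha$ for every node $i$. In the Ising case, also $|\phi_i|\le\phi_{\max}$.
* **(C3)** *Edge strength:* $|r_{ij}|\ge r_{\min}:=\alpha^\eta$ for every edge $ij$.
* **(C4)** *Girth and depth:* The girth is at least $g$ and the depth is at most $\delta$, where $\delta\ge1$.

(C1) excludes hidden nodes that can be summed out with no effect. (C2) holds with $\alpha=\Delta t_{\max}$, the quantity used in [1], when degrees are at most $\Delta$ and absolute weights are at most $t_{\max}<1/\Delta$.

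By Lemma 1 below and (C3), the information distance $-\log|r_{ij}|$ of an edge lies between $d_{\min}=\log(1/\alpha)$ and $d_{\max}=\eta d_{\min}$. So $\eta$ is the ratio of distance bounds from [1], with this particular choice of $d_{\min}$. If $t_{\max}\le\Delta^{-2}$, this choice is within a factor of two of $\log(1/t_{\max})$. Our comparisons with [1] use this convention.

(C4) does not relate $g$ to the other parameters. Finding that relation is the subject of the paper.

## 3. Background on correlations and distances

### 3.1. Approximate additivity

The first lemma is a form of Dobrushin's comparison argument [10].

**Lemma 1 (Decay).** *If $\sum_j|t_{ij}|\le\alpha$ for all $i$, then $|r_{uv}|\le\alpha^{\operatorname{dist}(u,v)}$ for all $u,v$, whatever the fields.*

*Proof.* Fix $v$. In both families $\mathbb E[X_i\mid X_v]$ is affine in $X_v$; call its slope $\beta_i$. We find numbers $q_i\ge|\beta_i|$ with
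$$
q_v=1,\qquad q_i\le\sum_j|t_{ij}|q_j\quad(i\ne v).
$$
In the Gaussian case, rescale so that $J_{ii}=1$. Then $\beta_i=\sum_jt_{ij}\beta_j$ for $i\neq v$, and we take $q_i=|\beta_i|$.

In the Ising case, run two Glauber dynamics with $X_v$ frozen to $+1$ and $-1$, updating the same site in both by the optimal coupling. Let $q_i$ be the probability of disagreement at $i$ under a stationary law of the coupled chain. Flipping $x_j$ changes the conditional probability at $i$ by at most $|t_{ij}|$, which gives the inequalities.

Let $Q_k$ be the maximum of $q_i$ over $\operatorname{dist}(i,v)\ge k$. Then $Q_k\le\alpha Q_{k-1}$ for $k\ge1$, and hence $Q_0=1$. So $|\beta_u|\le\alpha^{\operatorname{dist}(u,v)}$. Finally, $r_{uv}^2$ is the product of this slope and the slope with $u$ and $v$ exchanged. ∎

Give each edge $e$ the *length* $\log_\alpha|r_e|\in[1,\eta]$. Let $d$ be the resulting shortest-path metric.

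**Lemma 2 (Approximate additivity).** *Under (C2)–(C4), for all $u,v$,*
$$
\big||r_{uv}|-\alpha^{d(u,v)}\big|\le\frac{2\alpha^{g/2}}{1-\alpha}.
$$

*Proof.* If $\operatorname{dist}(u,v)\ge g/2$, both terms lie in $[0,\alpha^{g/2}]$. Otherwise, let $u=u_0,\dots,u_k=v$ be a path with $k<g/2$.

Fix $2\le j\le k$. Conditioning on $X_{u_{j-1}}$ gives a model with the same weights on $G-u_{j-1}$. In that graph, $u_0$ and $u_j$ are at distance at least $g-j$. By Lemma 1 and the Cauchy–Schwarz inequality,
$$
\big|\mathbb E\operatorname{Cov}(X_{u_0},X_{u_j}\mid X_{u_{j-1}})\big|\le\alpha^{g-j}\sqrt{\operatorname{Var}X_{u_0}\operatorname{Var}X_{u_j}} .
$$
The conditional means are affine, so the law of total covariance turns this into
$$
|r_{u_0u_j}-r_{u_0u_{j-1}}r_{u_{j-1}u_j}|\le\alpha^{g-j}.
$$
Summing over $j$ shows that $r_{uv}$ is within $\alpha^{g/2}/(1-\alpha)$ of the product of the edge correlations along the path. Every other path from $u$ to $v$ has more than $g/2$ edges. Hence $\alpha^{d(u,v)}$ is within $\alpha^{g/2}$ of the absolute value of that product. ∎

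### 3.2. Correlation inequalities

We use two classical facts about Ising models with zero fields.

* **(I1)** In an attractive model, $\mathbb E[X_iX_j]$ is nonnegative and is at least the weight of any path from $i$ to $j$ (Griffiths [15]).
* **(I2)** For weights of any sign, $|\mathbb E[X_iX_j]|$ is at most the sum of the absolute weights of all self-avoiding paths from $i$ to $j$.

For attractive models, (I2) is due to Fisher [13]. The general case follows because replacing all weights by their absolute values does not decrease $|\mathbb E[X_iX_j]|$; see Ginibre [14].

## 4. Method and guarantees for structure estimation

### 4.1. Overview of algorithm

We name each node by a triple of nearby observed nodes of which it is the median. Distances between medians can be computed from observed distances. They tell us which triples name the same node and which nodes are adjacent. Put
$$
M=(2\delta+1)\eta+1,\qquad\tau=1/20 .
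$$

**Algorithm 1.**

1. From the sample correlations, compute $\hat d(u,v)=\log_\alpha|\hat r_{uv}|$ for $u,v\in V$, with $\hat d(u,u)=0$.
2. Consider each $A=(a,b,c)\in V^3$, with repetitions allowed, whose three estimated distances are at most $M$. Define
$$\hat L_A(a)=\tfrac12\big(\hat d(a,b)+\hat d(a,c)-\hat d(b,c)\big),$$
and similarly for $b$ and $c$. Keep $A$ if all three values are at most $\delta\eta+2\tau$.
3. For kept triples $A,A'$, set $\hat D(A,A')=\infty$ if $\hat d(a,a')>M$ for some $a\in A$, $a'\in A'$. Otherwise set
$$\hat D(A,A')=\max_{a\in A,\,a'\in A'}\big\{\hat d(a,a')-\hat L_A(a)-\hat L_{A'}(a')\big\}.$$
4. Merge triples with $\hat D<1/2$. The resulting classes are the output nodes, and the class of $(v,v,v)$ is labeled $v$. Evaluate $\hat D$ on classes through fixed representatives.
5. Join distinct classes $i,j$ if $\hat D(i,j)\le\eta+1/4$ and no third class $k$ satisfies $\max\{\hat D(i,k),\hat D(k,j)\}\le\hat D(i,j)-1/2$.

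The running time is polynomial in $n$ and $p$.

### 4.2. Guarantees

**Theorem 1 (Recovery above the threshold).** *There is $C=C(\alpha,\phi_{\max})$ with the following property. Suppose that an Ising or Gaussian model satisfies (C1)–(C4), that $0<\kappa<1$, and that*
$$
g\ge(6\delta+3)\eta+C,\qquad n\ge C\,r_{\min}^{-4\delta-2}\log(2p/\kappa).
$$
*Then Algorithm 1 outputs $G$ with probability at least $1-\kappa$.*

*Proof.* **Accuracy of the distances.** Let $\gamma=1-\alpha^\tau$. For large $C$, we have $g>3(M+\tau)$, and the error in Lemma 2 is at most $\gamma\alpha^M/2$.

In the Ising case, (C2) bounds the variances away from zero. We apply Hoeffding's inequality in that case and Bernstein's inequality in the Gaussian case. By a union bound, with probability at least $1-\kappa$ we have $|\hat r_{uv}-r_{uv}|\le\gamma\alpha^M/2$ for all $u,v\in V$. On this event $|\alpha^{\hat d}-\alpha^{d}|\le\gamma\alpha^M$, so
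$$
|\hat d(u,v)-d(u,v)|\le\tau\quad\text{whenever}\quad\min\{\hat d(u,v),d(u,v)\}\le M. \tag{2}
$$
The rest of the proof is deterministic.

**Lifting to a tree.** Every cycle has length at least $g$. Hence distinct lifts of a node to the universal cover of its component are at distance at least $g$. This has two consequences.

First, a nonbacktracking walk of length less than $g/2$ is the unique shortest path between its ends.

Second, any set of $d$-diameter less than $g/3$ lifts isometrically to the cover. To see this, lift shortest paths from one member of the set to all the others. For members $s,s'$, lift a shortest path from $s$ to $s'$, starting at the chosen lift of $s$. It ends at a lift of $s'$ at distance less than $g$ from the chosen one, so the two coincide.

By (2), each kept triple $A$ lifts isometrically. Let $\operatorname{med}(A)$ be the projection of the median of its lift. This does not depend on the lift, because the shortest paths are unique. Moreover, $\hat L_A(a)$ is within $3\tau/2$ of $d(a,\operatorname{med}(A))$.

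Every node is the median of a kept triple. For an observed node $v$, take $(v,v,v)$. For a hidden node, take the ends of three walks from Definition 1 with distinct first edges. Any two of these walks form a shortest path, of length at most $2\delta\eta$, and (2) shows that the triple is kept.

**Distances between medians.** Let $A,A'$ be kept, with medians $i,j$. We claim:

(a) If $\hat D(A,A')<\infty$, then $|\hat D(A,A')-d(i,j)|\le4\tau=1/5$.

(b) If $d(i,j)\le\eta+1/2$, then $\hat D(A,A')<\infty$.

For (a), all six points lift together, so we may work in a tree. Always $d(a,a')-d(a,i)-d(a',j)\le d(i,j)$. At most one of the three paths from a median to its triple starts with any given edge. We can therefore choose $a,a'$ so that the walk $a\to i\to j\to a'$ does not backtrack, and then equality holds. This walk has length less than $g/2$, so the distance between the lifted medians equals their distance in $G$. The estimation error is at most $\tau+3\tau/2+3\tau/2$.

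For (b), each pair satisfies $d(a,a')\le2(\delta\eta+7\tau/2)+\eta+1/2\le M-\tau$, and (2) applies.

**Nodes and edges.** Distinct nodes are at distance at least one. By (a) and (b), the classes in Step 4 correspond exactly to the nodes of $G$.

Let $ij$ be an edge. Then $\hat D(i,j)\le\eta+1/5$. A third node $k$ as in Step 5 would have $d(i,k),d(k,j)<d(i,j)$. The corresponding shortest paths would avoid the edge $ij$ and give a cycle of length less than $3\eta<g$. So $i$ and $j$ are joined.

Now let $i,j$ be nonadjacent with $\hat D(i,j)\le\eta+1/4$. A shortest path between them has an interior node $k$, and $d(i,k),d(k,j)\le d(i,j)-1$. By (a) and (b), both estimates are at most $\hat D(i,j)-3/5$. So $i$ and $j$ are not joined. ∎

## 5. Necessary conditions for graph estimation

### 5.1. Results

Throughout this section, assume
$$
\alpha\le\tfrac1{16},\qquad\eta\ge4,\qquad\delta\ge8,\qquad5\le g\le\tfrac12\lfloor\eta/2\rfloor\big(\lfloor\delta/2\rfloor-3\big). \tag{3}
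$$

**Theorem 2 (Nonidentifiability of Gaussian models).** *Assume (3), and let $p\ge16^g$. There are two attractive Gaussian models satisfying (C1)–(C4), with maximum degree four and $p$ observed nodes, whose graphs are different and whose observed distributions are equal.*

**Theorem 3 (Sample requirement for Ising models).** *Assume (3), and let $p\ge256^g$. There are two Ising models satisfying (C1)–(C4), with zero fields, maximum degree four and $p$ observed nodes, whose graphs are different and whose observed distributions $P,P'$ satisfy*
$$
\|P-P'\|_{\mathrm{TV}}\le\tfrac1{100}\exp\big(-p^{1/(4g)}\big).
$$
*Consequently, if $n\le\exp(p^{1/(4g)})$, every estimator has average error probability at least $0.49$ on these two models.*

**Remarks.**

(1) Fix $\alpha\le1/16$ and $\phi_{\max}$. In either family, let $g^*$ be the least $g$ for which $O(\log p)$ samples suffice for all models satisfying (C1)–(C4). As $\delta,\eta\to\infty$, Theorems 1–3 give
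$$
(1/8-o(1))\,\delta\eta\le g^*\le(6+o(1))\,\delta\eta .
$$

(2) Condition (3) holds for every $g\ge5$ with $\delta=8$ and $\eta=4g$. So no girth requirement that depends only on the depth, the degree and $\alpha$ is sufficient.

(3) The girth may grow with $p$. Take $\delta=8$, $\eta=4g$ and $g=\lfloor\log p/(8\log\log p)\rfloor$. Then $r_{\min}=p^{-o(1)}$, yet Ising models require $p^{\log p}$ samples.

### 5.2. Two trees joined at their leaves

Both proofs use the same graph. Set
$$
t=\alpha/4\le1/64,\qquad\lambda=\lfloor\eta/2\rfloor\ge2,\qquad\rho=\lfloor\delta/2\rfloor-3,\qquad K=2g\le\lambda\rho .
$$
A model with degrees at most four and absolute weights at most $t$ satisfies the bound on weights in (C2). Since $\alpha^2\le t/4$, we have
$$
r_{\min}\le\alpha^{2\lambda}\le t^\lambda/3. \tag{4}
$$

Define a tree $T$ whose root has *height* $K$. A node of height $k\ge1$ has three children, of heights $k-1$, $k-1$ and $\max(k-\lambda,0)$. Nodes of height zero are leaves. An edge between heights $k>k'$ has weight $t^{k-k'}\in[t^\lambda,t]$.

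A node of height $k$ has between $2^k$ and $3^k$ leaves below it, and the path to each of them has weight $t^k$. Always choosing the third child reaches a leaf in at most $\rho$ steps. We call this the *short route*.

Take two copies $T^+,T^-$, with roots $z^+,z^-$. Add a *top* node $z$ of height $K+1$, joined to $z^+$ with weight $t$ and to $z^-$ with weight $-t$. A *chord* is an edge between a leaf of $T^+$ and a leaf of $T^-$.

**Lemma 3 (Chords).** *Chords can be added so that every leaf lies on two or three of them and the girth is at least $g$.*

*Proof.* We only join leaves at current graph distance at least $g-1$, which keeps the girth at least $g$. Degrees never exceed four, so a ball of radius $g-2$ has at most $B=2\cdot3^{g-2}$ nodes. Call a leaf deficient if it lies on fewer than two chords.

First join deficient leaves to each other for as long as possible. The two sides have equally many leaves and chord ends, and no leaf has more than two chords. So if one side still has a deficient leaf, both do. All deficient leaves on one side then lie within distance $g-2$ of any deficient leaf on the other. Each side therefore has at most $B$ of them.

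Next, while a deficient leaf remains, join it to a distant opposite leaf with at most two chords. This phase adds at most $4B$ chords. At each step, at most $4B$ opposite leaves have three chords and at most $B$ are too close. Each side has at least $4^g>5B$ leaves, so a partner exists. ∎

Give each chord weight $t^3$. Call the resulting graph $\Gamma'$, and let $\Gamma=\Gamma'-z$. The number $N$ of chords satisfies
$$
2\cdot4^g\le N\le3\cdot9^g<16^g. \tag{5}
$$

Later we subdivide each chord by one new node, called a *port*. The subdivided versions of $\Gamma$ and $\Gamma'$ have the following property.

**(P)** Every directed edge begins a nonbacktracking walk that reaches a port in at most $\rho+3$ steps.

Indeed, after a step down the tree, follow the short route and then step to a port. After a step up, go to a sibling and do the same. After a step from a port to a leaf, go to another port of that leaf.

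### 5.3. Proof of Theorem 2

Subdivide the chords of $\Gamma$. Let $a(v)\in T^+$ and $b(v)\in T^-$ be the neighbors of a port $v$. For a nonroot tree node $i$, let $\operatorname{pa}(i)$ be its parent and $t_i$ the weight of the edge between them. Define $J$ by
$$
x^{\mathsf T}Jx=x_{z^+}^2+x_{z^-}^2+\sum_{i}\big(x_i-t_ix_{\operatorname{pa}(i)}\big)^2+\sum_{v}\Big(x_v^2-2t\,x_v\big(x_{a(v)}+x_{b(v)}\big)\Big),
$$
where $i$ ranges over nonroot tree nodes and $v$ over ports. This matrix is strictly diagonally dominant with positive diagonal, so it is positive definite. Let $X$ be centered Gaussian with covariance $\Sigma=J^{-1}$.

Let $f_i=\pm t^{K-k}$ at a node of height $k$ in $T^\pm$, and let $f_v=0$ at every port. Then $f_i=t_if_{\operatorname{pa}(i)}$ and $f_{a(v)}+f_{b(v)}=0$. It follows that $Jf=e_{z^+}-e_{z^-}$, that is,
$$
\operatorname{Cov}(X_{z^+}-X_{z^-},X_i)=f_i\qquad\text{for all }i.
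$$
Taking $i$ to be a port shows that $X_{z^+}$ and $X_{z^-}$ have the same covariance with every port. Adding the equations for $i=z^+$ and $i=z^-$ shows that they have the same variance.

Add a node $u$ and an independent standard normal variable $\xi$. In the first model set $X_u=tX_{z^+}+\xi$, and in the second set $X_u=tX_{z^-}+\xi$. Observe $u$ and the ports. The two observed covariance matrices are equal. We add isolated observed nodes to bring their number from $N+1$ to $p$.

**The conditions hold.** Hidden nodes have degree three or four. In each model, the diagonal entries of the precision matrix lie in $[1,1+4t^2]$, so the weights lie in $[t^\lambda/2,t]$. This gives (C1) and (C2). Lemma 3 and (P) give (C4).

For (C3), rescale the precision matrix to $I-R$. Its inverse $\Sigma'=\sum_kR^k$ is nonnegative and satisfies $\Sigma'=I+R\Sigma'$. Thus $\Sigma'_{ij}\ge t_{ij}\max(\Sigma'_{ii},\Sigma'_{jj})$ on every edge. Hence $r_{ij}\ge t_{ij}\ge r_{\min}$ by (4).

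**The graphs differ.** Consider an isomorphism that fixes the observed nodes. Each leaf is the only common neighbor of two of its ports, so the leaves are fixed. By induction on the height, all tree nodes are fixed. But $u$ is adjacent to $z^+$ in only one of the graphs. ∎

### 5.4. An Ising screen

All Ising models from now on have zero fields.

**Lemma 4 (Paths through chords).** *Let $i,j$ be nodes of $\Gamma'$, with $j$ of height $k$. The self-avoiding paths from $i$ to $j$ that use a chord have total absolute weight at most $7t^{k+3}$.*

*Proof.* From any node, the chord-free paths that end at a leaf have total absolute weight at most $\sum_{h\ge0}(3t)^h\le2$. To see this, group the paths by their highest node. There is at most one such node of each height $h$, it has at most $3^h$ leaves below it, and each path in its group has absolute weight at most $t^h$.

A path with $s$ chords consists of $s$ pieces, each a chord-free path to a leaf followed by a chord, and a final chord-free path from a leaf to $j$. Each of the first $s$ pieces contributes a total of at most $2\cdot3t^3$. The final piece is determined by its starting leaf and has absolute weight at most $t^k$. The sum is at most $t^k\sum_{s\ge1}(6t^3)^s\le7t^{k+3}$. ∎

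**Lemma 5 (Screen).** *The chords of $\Gamma'$ can be subdivided, with weights in $[t^2,t]$ on the new edges, so that the resulting Ising model $\nu$ has the following properties.*

1. *$\mathbb E_\nu[X_zX_v]=0$ for every port $v$.*
2. *$|r_e|\ge r_{\min}$ for every edge $e$.*
3. *Given any values at all the ports, the conditional mean of $X_z$ is at most $(3t)^{K+1}$ in absolute value.*

*Proof.* **Property 1.** Let $\psi(i)=\mathbb E[X_zX_i]$ in the model on $\Gamma'$, and let $\langle\cdot\rangle$ denote expectation in the attractive model on $\Gamma$. Summing over $x_z$ gives, for $i\neq z$,
$$
\psi(i)=c\big(\langle x_{z^+}x_i\rangle-\langle x_{z^-}x_i\rangle\big),\qquad c=\frac{t}{1-t^2\langle x_{z^+}x_{z^-}\rangle}>0 .
$$
For a leaf $a$ of $T^+$, (I1), (I2) and Lemma 4 give
$$
t^K\le\langle x_{z^+}x_a\rangle\le t^K+7t^{K+3},\qquad0\le\langle x_{z^-}x_a\rangle\le7t^{K+3}.
$$
The same holds for a leaf $b$ of $T^-$ with the roots exchanged. Therefore
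$$
\psi(a),\ -\psi(b)\in\big[\tfrac12ct^K,\tfrac32ct^K\big]. \tag{6}
$$

Replace a chord $ab$ by a path $a,v,b$ with weights $s,s'$, where $ss'=t^3$. Since
$$
\sum_{x_v}(1+sx_ax_v)(1+s'x_vx_b)=2(1+t^3x_ax_b),
$$
the joint law of all the other spins is unchanged. The conditional mean of $X_v$ given those spins is
$$
\frac{sx_a+s'x_b}{1+ss'x_ax_b}=\frac{s(1-s'^2)x_a+s'(1-s^2)x_b}{1-t^6}.
$$
Hence
$$
(1-t^6)\,\mathbb E[X_zX_v]=s(1-s'^2)\psi(a)+s'(1-s^2)\psi(b).
$$
By (6), this is positive at $(s,s')=(t,t^2)$ and negative at $(t^2,t)$. It therefore vanishes for some $s\in[t^2,t]$. The choice for one chord does not affect the others, so we can make it for every chord.

**Property 2.** Let $r'$ be the correlation between the ends of $e$ after $e$ is deleted. Then
$$
r_e=\frac{t_e+r'}{1+t_er'}.
$$
Suppose that $e$ is a tree edge, possibly at $z$, whose upper end has height $k$. Every other path between its ends crosses a subdivided chord, and subdivision preserves path weights. So (I2) and Lemma 4 give $|r'|\le7t^{k+3}\le|t_e|/2$. If instead $e$ meets a port, Lemma 1 gives $|r'|\le\alpha^{g-1}\le(4t)^4\le t^2/2\le|t_e|/2$.

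In both cases $|r_e|\ge|t_e|/3\ge t^\lambda/3$, and (4) applies.

**Property 3.** The leaves separate $z$ from the ports, so it suffices to prove the bound given the leaves. Let $m_i$ be the mean of $X_i$ in the subtree below $i$, given its leaves. Then
$$
m_i=\tanh\Big(\sum_{j\text{ child of }i}\operatorname{atanh}(t_{ij}m_j)\Big).
$$
Since $\tanh$ is subadditive on $[0,\infty)$, we get $|m_i|\le\sum_j|t_{ij}||m_j|$. Iterating over the at most $3^{K+1}$ paths from $z$ to a leaf gives $|m_z|\le(3t)^{K+1}$. ∎

We call this model the *screen*. Fix a port $w$ adjacent to the end of the short route from $z^+$. It is at most $\rho+2$ steps from $z$.

### 5.5. Nested screens

Let $S_1$ be a screen in which all the ports are observed and all other nodes are hidden. To build $S_{\ell+1}$, take a new screen in which only $w$ is observed. Join each of its other $N-1$ ports, by an edge of weight $t$, to the top of a separate copy of $S_\ell$. The top of $S_{\ell+1}$ is the top of the new screen. By induction, $S_\ell$ has at most $N^\ell$ observed nodes.

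In $S_\ell$, let $P_\ell(y)$ be the law of the observed spins and $m_\ell(y)$ the conditional mean of the top spin given $y$. Put $\varepsilon_\ell=\max_y|m_\ell(y)|$.

Suppose that a copy of $S_\ell$ is attached to a node $v$ by an edge of weight $t$. Summing out the hidden spins of the copy leaves the factor
$$
\sum_{x_z}P_\ell(y)\,\frac{1+m_\ell(y)x_z}{2}\,(1+tx_zx_v)=P_\ell(y)\big(1+t\,m_\ell(y)x_v\big). \tag{7}
$$
The top spin has mean zero, so this sums to one over $y$. Attaching the copy therefore does not change the law of the spins outside it.

**Lemma 6 (Squaring the influence).** *For every $\ell\ge1$, we have $N^2\varepsilon_\ell\le\exp(-2^{\ell+2})$.*

*Proof.* By (5) and Lemma 5,
$$
N^2\varepsilon_1\le9^{2g+1}(3t)^{2g+1}\le(27/64)^{11}\le e^{-8}.
$$
Suppose that the bound holds for $\ell$, and put $\sigma=N\varepsilon_\ell\le1/4$. Fix the observations in $S_{\ell+1}$. By (7), the conditional law of the spins in the new screen is proportional to $\nu'(x)\Pi(x)$, where
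$$
\nu'(x)=\nu(x)(1+y_wx_w),\qquad\Pi(x)=\prod_{\text{ports }v\ne w}(1+\mu_vx_v),\qquad|\mu_v|\le\varepsilon_\ell .
$$
Products of an odd number of spins have mean zero under $\nu$. In particular, $\nu'$ is a probability measure. By Lemma 5, for every port $v\neq w$,
$$
\begin{aligned}
\mathbb E_{\nu'}[X_z]&=\mathbb E_\nu[X_z]+y_w\mathbb E_\nu[X_zX_w]=0,\\
\mathbb E_{\nu'}[X_zX_v]&=\mathbb E_\nu[X_zX_v]+y_w\mathbb E_\nu[X_zX_vX_w]=0 .
\end{aligned}
$$
So the constant and linear terms of $\Pi$ contribute nothing to $\mathbb E_{\nu'}[X_z\Pi]$. The remaining terms have total absolute value at most $e^\sigma-1-\sigma$. Also $\Pi\ge1-\sigma$. Thus
$$
\varepsilon_{\ell+1}\le\frac{e^\sigma-1-\sigma}{1-\sigma}\le\sigma^2 .
$$
This says that $N^2\varepsilon_{\ell+1}\le(N^2\varepsilon_\ell)^2$, which completes the induction. ∎

Nested screens can conceal an arbitrary hidden core. Let $F$ be any graph on $\{1,\dots,q\}$ with degrees two or three and girth at least $g$. Give its edges weight $t$ and hide all its nodes. Join node $j$, by an edge of weight $t$, to the top of the $j$th of $q$ copies of $S_\ell$. Call the resulting model $G_\ell(F)$.

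**Lemma 7 (Concealing a core).** *The model $G_\ell(F)$ has maximum degree four and satisfies (C1)–(C4). Different edge sets $F$ give different graphs. The observed law is within total variation distance $q\varepsilon_\ell$ of $P_\ell^{\otimes q}$, which does not depend on $F$.*

*Proof.* Tops and hidden ports have degree three, and all other hidden nodes have degree three or four. This gives (C1) and (C2).

The screens and $F$ are joined by bridges. With zero fields, each screen keeps its law $\nu$, the core keeps its own law, and each bridge has correlation $t$. So (C3) follows from Lemma 5 and (I1). Every cycle lies in $F$ or in one screen, so the girth is at least $g$.

We next bound the depth. From a hidden port or a node of $F$, a walk can cross its bridge and reach the observed port $w$ of the screen below in at most $\rho+3$ steps. Call this a descent.

* A directed edge inside a screen leads to a port in at most $\rho+3$ steps, by (P). If that port is hidden, continue with a descent.
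* An edge of $F$ can be followed at once by a descent.
* A bridge crossed downward begins a descent.
* A bridge crossed upward can be followed by an edge of $F$, or by two edges to another port. Then continue with a descent if needed.

None of these walks backtracks, and each has at most $2\rho+6\le\delta$ steps. This proves (C4).

Let $w_j$ be the port $w$ of the uppermost screen in the $j$th copy. For $i\ne j$, the graph distance between $w_i$ and $w_j$ is $\operatorname{dist}_F(i,j)$ plus a constant that does not depend on $F$. Hence the graph with its observed labels determines $F$.

Finally, (7) shows that the observed law is
$$
\prod_{j=1}^qP_\ell(y_j)\cdot\mathbb E_F\prod_{j=1}^q\big(1+t\,m_\ell(y_j)X_j\big).
$$
If $q\varepsilon_\ell\le1$, the last factor differs from one by at most $e^{tq\varepsilon_\ell}-1\le q\varepsilon_\ell$. Otherwise the claimed bound is trivial. ∎

*Proof of Theorem 3.* Since $p\ge256^g>N^2$, there is $\ell\ge1$ with $N^{\ell+1}\le p<N^{\ell+2}$. By (5), $2^{\ell+2}>p^{1/(4g)}$.

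Let $F$ and $F'$ be two different cycles through all of $\{1,\dots,g\}$. The models $G_\ell(F)$ and $G_\ell(F')$ have at most $gN^\ell\le p$ observed nodes, and we add isolated observed nodes to reach $p$. By Lemmas 6 and 7,
$$
\|P-P'\|_{\mathrm{TV}}\le2g\varepsilon_\ell\le\frac{2g}{N^2}\exp(-2^{\ell+2})\le\frac1{100}\exp\big(-p^{1/(4g)}\big).
$$
For $n\le\exp(p^{1/(4g)})$, the laws of $n$ samples are within total variation distance $1/100$. The two error probabilities of any estimator, randomized or not, therefore sum to at least $0.99$. ∎

### 5.6. Approximate recovery

Following [1], one may ask only for an estimate that is close in edit distance. Let $\operatorname{edit}(G,G')$ be the least number of edge insertions and deletions that turn $G$ into $G'$. Hidden nodes are unlabeled, and isolated hidden nodes may be added or removed freely.

**Corollary 1 (Edit distance).** *Assume (3). For Gaussian models, let $p_0=16^g$. For Ising models, assume $\log n\ge4$ and let $p_0=\lceil(\log n)^{4g}\rceil$. For every estimator $\hat G$ based on $n$ samples, some model satisfying (C1)–(C4) with $p$ observed nodes has*
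$$
\mathbb E\operatorname{edit}(\hat G,G)\ge\tfrac19\lfloor p/p_0\rfloor .
$$

*Proof.* Form $q=\lfloor p/p_0\rfloor$ disjoint blocks with $p_0$ observed nodes each, and leave any remaining observed nodes isolated. In each block, an independent fair bit selects one of the two models of Theorem 2 or Theorem 3. Write $G_\omega$ for the graph selected by $\omega\in\{0,1\}^q$.

Apart from isolated nodes, each block is connected. Turning $G_\omega$ into $G_{\omega'}$ must therefore touch every block in which $\omega$ and $\omega'$ differ, and one edit touches at most two blocks. Let $G_{\hat\omega}$ be closest to $\hat G$ among these graphs. By the triangle inequality, $\hat\omega$ and $\omega$ differ in at most $4\operatorname{edit}(\hat G,G_\omega)$ coordinates. The blocks are independent, so each coordinate is wrong with probability at least $0.49$. Taking expectations gives the bound. ∎

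Thus, for a fixed class satisfying (3) and large $p$, the worst-case number of errors per observed node does not tend to zero with $n$ for Gaussian models. For Ising models, it decreases no faster than a power of $1/\log n$.

## 6. Conclusion

Under strong correlation decay, the girth needed to learn latent Ising and Gaussian models has order $\delta\eta$. Above this order, pairwise correlations and logarithmically many samples suffice. Below it, long paths of strong edges can match short paths of weak edges throughout the graph. A hidden node can then be close to observed nodes in every direction and still be almost independent of them all.

Several questions remain open. We have not determined the constant in the threshold. Our hard instances use tuned weights, so they do not describe randomly perturbed models. The Ising instances also use one negative edge in each screen. We do not know whether attractive Ising models have the same threshold, or whether exact nonidentifiability can occur for Ising models of fixed depth and arbitrarily large girth.

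## References

[1] Anandkumar, A. and Valluvan, R. (2013). Learning loopy graphical models with latent variables: Efficient methods and guarantees. *Ann. Statist.* **41** 401–435.

[2] Bento, J. and Montanari, A. (2011). On the trade-off between complexity and correlation decay in structural learning algorithms. arXiv:1110.1769.

[3] Blåsten, E., Isozaki, H., Lassas, M. and Lu, J. (2023). Gelfand's inverse problem for the graph Laplacian. *J. Spectr. Theory* **13** 1–45.

[4] Bogdanov, A., Mossel, E. and Vadhan, S. (2008). The complexity of distinguishing Markov random fields. In *Proc. APPROX–RANDOM*.

[5] Bresler, G. (2015). Efficiently learning Ising models on arbitrary graphs. In *Proc. STOC*.

[6] Bresler, G., Koehler, F., Moitra, A. and Mossel, E. (2018). Learning restricted Boltzmann machines via influence maximization. arXiv:1805.10262.

[7] Bresler, G., Mossel, E. and Sly, A. (2008). Reconstruction of Markov random fields from samples: Some easy observations and algorithms. arXiv:0712.1402.

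[8] Childs, A. M., Cleve, R., Deotto, E., Farhi, E., Gutmann, S. and Spielman, D. A. (2003). Exponential algorithmic speedup by a quantum walk. In *Proc. STOC*.

[9] Choi, M. J., Tan, V. Y. F., Anandkumar, A. and Willsky, A. S. (2011). Learning latent tree graphical models. *J. Mach. Learn. Res.* **12** 1771–1812.

[10] Dobrushin, R. L. (1970). Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.* **15** 458–486.

[11] Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe* **12** 251–257.

[12] Erdős, P. L., Steel, M. A., Székely, L. A. and Warnow, T. J. (1999). A few logs suffice to build (almost) all trees (I). *Random Structures Algorithms* **14** 153–184.

[13] Fisher, M. E. (1967). Critical temperatures of anisotropic Ising lattices. II. General upper bounds. *Phys. Rev.* **162** 480–485.

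[14] Ginibre, J. (1970). General formulation of Griffiths' inequalities. *Comm. Math. Phys.* **16** 310–328.

[15] Griffiths, R. B. (1967). Correlations in Ising ferromagnets. I. *J. Math. Phys.* **8** 478–483.

[16] Moitra, A., Mossel, E. and Sandon, C. (2021). Learning to sample from censored Markov random fields. arXiv:2101.06178.

[17] Mossel, E. (2007). Distorted metrics on trees and phylogenetic forests. *IEEE/ACM Trans. Comput. Biol. Bioinform.* **4** 108–116.

[18] Shanmugam, K., Tandon, R., Dimakis, A. G. and Ravikumar, P. (2014). On the information theoretic limits of learning Ising models. arXiv:1411.1434.

[19] Toussaint, G. T. (1980). The relative neighbourhood graph of a finite planar set. *Pattern Recognition* **12** 261–268.

[20] Uhler, C., Raskutti, G., Bühlmann, P. and Yu, B. (2013). Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* **41** 436–463.

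[21] von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies* 43–98. Princeton Univ. Press.
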